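# THE APPROXIMATION THRESHOLD OF CONSISTENT CLUSTERING WITH WORST-CASE RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistent clustering maintains $k$ good centers for changing data while replacing few of them. Near-optimal quality is known to be possible when replacements are counted in total, but one update may then replace every center. We determine the best possible quality when replacements are limited at each update. For metric $(k,z)$-clustering with a given facility set, the threshold is $(3^z+3)/4$, which is $3/2$ for $k$-median and $3$ for $k$-means. Every larger ratio can be maintained deterministically, under weighted insertions and deletions, with a constant number of replacements per update. This constant is independent of $k$, the data size and the aspect ratio. Every smaller ratio forces $\Omega(k)$ replacements in a single update, even on an unweighted insertion stream known in advance. More generally, when $\theta k+O(1)$ replacements are allowed, the threshold is $1+(3^z-1)(1-\theta^2)/4$. The upper bound is a polynomial-time conversion of any offline $\alpha$-approximation, and an exact solver attains the threshold. Randomizing only the timing of replacements gives expected ratio $(1+\varepsilon)\alpha$ on every fixed stream, still with constant worst-case recourse.

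## 1 INTRODUCTION

Replacing a cluster center can require rebuilding everything attached to it. Consistent clustering therefore asks for accurate solutions with small *recourse*, the number of newly opened centers (Lattanzi & Vassilvitskii, 2017). For total recourse under insertions, accuracy need not be sacrificed. Improving on Chan et al. (2025), Anonymous (2026) converts an offline $\alpha$-approximation into an online $(1+\varepsilon)\alpha$-approximation with controlled total recourse.

That work is motivated by the instability of recomputation, where one arrival may change all $k$ centers. A bound on total recourse makes such events rare, but does not exclude them. Can they be excluded while preserving the approximation ratio? If not, exactly how much quality is lost? The closest worst-case result, due to Fan (2026), gives an unspecified constant ratio with $O(\log^3\Delta)$ changes per update, where $\Delta$ is the aspect ratio.

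**Our contributions.** We answer both questions for general metrics with a given facility set. Define
$$\rho_z(\theta)=1+\frac{(3^z-1)(1-\theta^2)}4,\qquad 0\le\theta\le1 .$$
This is the optimal ratio with $\theta k+O(1)$ new centers per update. In particular, constant recourse is as powerful as any $o(k)$ recourse.

The loss arises from passing between two good solutions. When a fraction $x$ of the change is complete, a fraction $x(1-x)$ of the demand may have lost its old center without receiving its new one. That demand may travel three times as far. A jump of $\theta k$ centers skips the worst part of this passage.

The main work is to show that nothing else causes a loss. We construct near-optimal target solutions, each valid for some number $h$ of updates, such that consecutive targets differ in $O(h+1)$ centers. This bound holds for every pair of consecutive targets and has no logarithmic factor. It rests on an inheritance lemma: a retained center acquires the multiscale robustness of the new center it stands in for. Retained centers therefore never need to be repaired.

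## 2 RELATED WORK

**Total and amortized recourse.** Fichtenberger et al. (2021) introduced robust centers and well-separated pairs. Chan et al. (2025) and Anonymous (2026) refined them to accuracy $1+\varepsilon$. Our construction of robust centers follows theirs. Our Lemma 5.1 extends the packing and three-coloring argument of Anonymous (2026) from two solutions to three. Bhattacharya et al. (2025) handle deletions by comparing optima with fewer and with more than $k$ centers, as we do.

**Worst-case recourse.** For $k$-center, a constant ratio with constant worst-case recourse is known (Łącki et al., 2024; Forster & Skarlatos, 2025). For $k$-median and $k$-means, Fan (2026) migrates between checkpoints using a slack parameter that changes by at most one per update. We use this architecture too. Fan keeps centers at current demand locations and obtains $\widetilde O(k)$ update time, whereas our update time is only polynomial.

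**Gradual transformations.** Solomon & Solomon (2018) derive worst-case recourse for matching from gradual transformations. Dütting et al. (2025) find sharp thresholds for consistent submodular maximization, and we borrow their random choice of transition time. Our transformation adapts the star rounding of Li & Svensson (2016) so that it works at all mixing proportions simultaneously. Our lower bound uses the distances $1$ and $3$ familiar from Guha & Khuller (1999).

## 3 MODEL AND MAIN RESULTS

Let $(\mathcal X,d)$ be a metric space, let $\mathcal F\subseteq\mathcal X$ be a finite set of at least $k$ facilities, and fix a real $z\ge1$. A dataset is a finite set of records, each with a location $p\in\mathcal X$ and a weight $w_p>0$. Different records may share a location. For nonempty $C\subseteq\mathcal F$, put
$$F_P(C)=\sum_{p\in P}w_p\,d(p,C)^z,\qquad \mathrm{OPT}_a(P)=\min_{1\le|C|\le a}F_P(C),\qquad \mathrm{OPT}=\mathrm{OPT}_k .$$
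An update inserts a new record or deletes a present one. On the datasets $P_0,P_1,\dots$, the algorithm outputs sets $C_0,C_1,\dots$ of at most $k$ facilities. Its *worst-case recourse* is $\max_{t\ge1}|C_t\setminus C_{t-1}|$.

The oracle $\mathcal O(P,a)$, for $1\le a\le 2k$, returns at most $a$ facilities of cost at most $\alpha\,\mathrm{OPT}_a(P)$. We write $\pi(p)$ for a fixed nearest facility to $p$.

**Theorem 3.1 (Worst-case conversion).** *For $z,\alpha\ge1$ and $0<\varepsilon\le1$ there is $K=K(z,\alpha,\varepsilon)$, polynomial in $\alpha/\varepsilon$ for fixed $z$, with the following property. For every $\theta\in[0,1]$, a deterministic online algorithm has worst-case recourse at most $\theta k+K$ and satisfies*
$$F_{P_t}(C_t)\le(1+\varepsilon)\,\rho_z(\theta)\,\alpha\,\mathrm{OPT}(P_t)\quad\text{for all }t .$$
*Each update uses $O(k)$ oracle calls. The number of other arithmetic operations is polynomial in the dataset size, $|\mathcal F|$, and the logarithm of the aspect ratio of $\mathcal F$.*

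**Theorem 3.2 (Matching barrier).** *For every $k\ge1$, $\theta\in[0,1]$ and $\varepsilon>0$, there is a stream of unit-weight insertions, in a metric with nonzero distances in $\{1,2,3\}$, with the following property. Every sequence of outputs with worst-case recourse at most $\theta k$ has ratio greater than $\rho_z(\theta)-\varepsilon$ at some prefix.*

Taking $\alpha=1$ and using the continuity of $\rho_z$ gives the threshold.

**Corollary 3.3 (Exact threshold).** *With unrestricted computation, the infimum of the ratios that can be maintained with worst-case recourse $\theta k+o(k)$ is $\rho_z(\theta)$. The same holds for recourse $\theta k+O(1)$, with or without deletions. At $\theta=0$, the value is $3/2$ for $k$-median and $3$ for $k$-means.*

For a polynomial-time example, the preprint OpenAI (2026) gives a deterministic $(1+2/e+\varepsilon)$-approximation for metric $k$-median with specified facilities. With this oracle, Theorem 3.1 maintains a ratio below $2.61$ on unweighted inputs with constant worst-case recourse.

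The loss cannot be avoided at all times, but it can be made rare.

**Theorem 3.4 (Approximation preservation at most times).** *For every integer $J\ge1$, the case $\theta=0$ of Theorem 3.1 can be achieved with worst-case recourse $JK$ and either of the following additional guarantees.*

1. *Deterministically, for every $T$, at most $T/J$ of the first $T$ outputs have ratio above $(1+\varepsilon)\alpha$.*
2. *With randomization, for every fixed stream and time, the ratio exceeds $(1+\varepsilon)\alpha$ with probability at most $1/J$.*

Taking $J=\lceil3^z/\varepsilon\rceil$ and rescaling $\varepsilon$ gives expected ratio $(1+\varepsilon)\alpha$.

Table 1: Guarantees for fixed $z,\alpha,\varepsilon$.

| Result | Deletions | Ratio | Recourse in one update |
|---|---|---|---|
| Anonymous (2026) | no | $(1+\varepsilon)\alpha$ | up to $k$ |
| Bhattacharya et al. (2025) | yes | $O(1)$ | $O(\log^2\Delta)$, amortized only |
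| Fan (2026) | yes | $O(1)$ | $O(\log^3\Delta)$ |
| Theorem 3.1 | yes | $(1+\varepsilon)\rho_z(0)\alpha$ | $O(1)$ |
| Theorem 3.4 | yes | $(1+\varepsilon)\alpha$, expected | $O(1)$ |
| Theorem 3.2 | no | $\rho_z(0)-\varepsilon$ | $\Omega(k)$ is necessary |

## 4 GRADUAL REPLACEMENT

We first move between two solutions on a fixed dataset, using a few spare slots.

**Theorem 4.1 (Replacement path).** *For $0<\mu\le1$ there is $n_0=O_z(\mu^{-8})$ with the following property. Let $U,W$ be nonempty sets of at most $k$ facilities with $n=|U\triangle W|\ge n_0$. Let $Q$ be a dataset and let $\theta\in[0,1]$. One can deterministically compute, in polynomial time, a path of at most $n$ steps from $U$ to $W$ on which every set $Z$ satisfies*
$$|Z|\le\max\{|U|,|W|\}+\mu n,\qquad F_Q(Z)\le(1+\mu)\rho_z(\theta)\max\{F_Q(U),F_Q(W)\}.$$
*Each step adds or removes one center, except for at most one step, which adds at most $\theta k$ centers and may remove any number.*

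**Proof idea.** Group each new center with its nearest old center, and switch the groups at random times. Consider a record at distance $a$ from $U$ and $b$ from $W$. At stage $x$, it has neither of its nearest centers with probability at most $x(1-x)$, and it then travels at most $a+2b$. Keeping a few influential centers open makes cost and size concentrate at all stages. Appendix A gives the proof.

## 5 CONVERSION AND RECOURSE ANALYSIS

Assume $k\ge4$, since otherwise recomputation suffices. Fix
$$\eta=\frac{\varepsilon}{20z},\quad \kappa=\frac{\eta^2}{128},\quad \delta=\frac{\eta\kappa}{16},\quad \Lambda=36\Big(\frac{18}{\delta}\Big)^z,\quad \gamma=\frac{\eta}{900\Lambda\alpha^2},\quad \lambda=(1+2\eta)^{2z}.$$
Then $\lambda(1+\eta)^2\le1+\varepsilon\le2$.

Let $r_C(c)=d(c,C\setminus\{c\})$, which is infinite if $|C|=1$. The open balls of radius $r_C(c)/2$ about the centers are disjoint, and each lies in its center's Voronoi cell. A pair $(u,v)\in U\times V$ is *separated* if $d(u,v)\le\delta\min\{r_U(u),r_V(v)\}$. When $|U|,|V|\ge2$, these pairs form a matching.

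**Deletion capacity.** If two cheap solutions disagree, then every cheap solution has centers to spare.

**Lemma 5.1 (Deletion from a third solution).** *Let $U,V$ be nonempty sets of at most $k$ facilities with at most $k-\ell$ separated pairs. Let $A,C\subseteq\mathcal F$ and an integer $q$ satisfy $|A|\le\ell/12$, $1\le q\le\ell/36$ and $1\le|C|\le k+q$. For every dataset $Q$, there is a nonempty $C'\subseteq C$ with $|C'|\le k-q$ and*
$$F_Q(C')\le F_Q(C)+\frac{\Lambda q}{\ell}\big[F_Q(C)+F_Q(U\cup A)+F_Q(V\cup A)\big].$$

**A clock for the phases.** A record's *floor* is its unavoidable cost $w_pd(p,\mathcal F)^z$. Deleting a record with a large floor can reduce the optimum drastically, so we track floors separately. Rank records by decreasing floor, breaking ties by arrival. Let $P^{[j]}$ be $P$ without its first $j$ records, and empty if $j\ge|P|$. Define
$$\bar F_P(C)=F_P(C)-F_P(\mathcal F),\qquad E_P(a)=\mathrm{OPT}_a(P)-F_P(\mathcal F),$$
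$$B_P(j)=F_{P^{[j]}}(\mathcal F),\qquad L_P(j)=E_P(k+j)+B_P(j).$$
The last three functions are nonincreasing. Each record contributes a nonnegative amount to $\bar F$, and contributes zero if $\pi(p)$ is open. Hence, whenever $|Q\setminus P|\le m$,
$$\bar F_Q\big(C\cup\pi(Q\setminus P)\big)\le\bar F_P(C),\qquad E_Q(a+m)\le E_P(a),\qquad B_Q(j+m)\le B_P(j).\tag{1}$$

**Lemma 5.2 (Clock).** *With $O(k)$ oracle calls per update, one can maintain integers $0\le H_t<k$ such that $|H_t-H_{t-1}|\le1$ and, for $P=P_t$ and $H=H_t$,*
$$E_P(k-H)\le3\alpha^2L_P(H),\tag{2}$$
$$E_P(k-2H-2)>2L_P(2H+2)\quad\text{if }2H+2<k.\tag{3}$$

Put $h_t=\lfloor\gamma H_t\rfloor$.

**Robust centers.** Write $\|x\|_T=F_T(\{x\})^{1/z}$, and let $\mathbb B(u,R)$ denote a closed ball. A facility $u$ is *$R$-robust* for a dataset $D$ if
$$\|u\|_T\le(1+2\eta)\|x\|_T$$
for every facility $x$ with $d(u,x)\le\kappa R$ and every $T$ with $D\cap\mathbb B(u,d(u,x)/\kappa)\subseteq T\subseteq D$. It is *strongly $R$-robust* if this holds with $2\kappa$ in place of $\kappa$ and with factor $1+\eta$. Strong robustness implies robustness, and both persist when $R$ decreases.

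**Lemma 5.3 (Robustness).**

1. *(Locality.) Whether $u$ is $R$-robust depends only on $D\cap\mathbb B(u,R)$.*
2. *(Construction.) Given $y\in\mathcal F$ and $R>0$, one can compute a strongly $R$-robust facility $\hat y$ with $d(y,\hat y)\le\eta R$. It satisfies $\|\hat y\|_T\le(1+\eta)\|y\|_T$ whenever $D\cap\mathbb B(y,R)\subseteq T\subseteq D$.*
3. *(Inheritance.) If $u$ is $R_1$-robust, $v$ is strongly $R_2$-robust, and $d(u,v)\le\eta\kappa R_1/4$, then $u$ is $R_2$-robust.*

Inheritance returns the same factor $1+2\eta$ that it assumes, and $R_2/R_1$ is unrestricted. It can therefore be applied indefinitely.

**Targets.** At a checkpoint $s$, set
$$D_s=P_s^{[3h_s]},\qquad k_s=k-100h_s,\qquad j_s=5(H_s+1).$$
Let $U$ and $D'$ be the previous checkpoint's target and dataset. Compute $W_s$ as follows.

1. Let $Y_s$ be whichever of $\mathcal O(D_s,k_s)$ and $\mathcal O(D_s^{[j_s]},k_s-j_s)\cup\pi(D_s\setminus D_s^{[j_s]})$ is cheaper on $D_s$. Omit the second candidate if $k_s\le j_s$. Pad $Y_s$ to $k_s$ facilities.
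2. Apply Lemma 5.3(2) on $D_s$ to each $y\in Y_s$, with $R=r_{Y_s}(y)/3$. Let $V=\{\hat y:y\in Y_s\}$.
3. Call a separated pair $(u,\hat y)\in U\times V$ *clean* if $\mathbb B(u,r_U(u)/4)$ contains no record of $D_s\triangle D'$. Obtain $W_s$ from $V$ by replacing $\hat y$ with $u$ in every clean pair. At $s=0$, take $W_0=V$.

**Lemma 5.4 (Target quality).** *Put $\alpha'=\lambda(1+\eta)\alpha$. Then $|W_s|=k_s$, and for $0\le t-s\le3h_s$,*
$$\bar F_{D_s}(W_s)+F_{P_t}(\mathcal F)\le\alpha'\,\mathrm{OPT}(P_t).$$

**Lemma 5.5 (Target drift).** *Consecutive targets satisfy $|U\triangle W_s|\le K_1(h_s+1)$, where $K_1=2800\Lambda\alpha/\gamma$.*

**The algorithm.** Put $\mu=1/(2K_1)\le\eta$ and $K_2=n_0+K_1(J+3)$, with $n_0$ from Theorem 4.1. For Theorem 3.1, take $J=1$. The *buffer* $N_t$ contains the first $12h_t$ records of $P_t$ in the floor ranking, together with the records of $P_t$ inserted during the last $12h_t$ updates.

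**Algorithm 1: Conversion with worst-case recourse**

> The first checkpoint is $0$. The phase starting at checkpoint $s$ consists of $\max\{h_s,1\}$ consecutive times, and the next time is a checkpoint. At time $s$, compute $W_s$.
>
> **Short phase.** If $s=0$ or $|U\triangle W_s|\le K_2$, set $Z_t=W_s$ throughout the phase.
>
> **Long phase.** Otherwise, compute the path of Theorem 4.1 from $U$ to $W_s$ for $Q=D_s\cap D'$. Choose a block of $\lfloor h_s/J\rfloor$ consecutive times in the phase. Keep $Z_t=U$ before the block. During the block, advance up to $\lceil4JK_1\rceil$ steps per update. Keep $Z_t=W_s$ afterwards.
>
> At every time, output $C_t=Z_t\cup\pi(N_t)$.

Lemma 5.5 lets the path finish within the block, and Lemma 5.4 keeps both of its endpoints accurate meanwhile. Appendices B–D contain the proofs.

## 6 ACCURACY AND THE COST OF WORST-CASE CONSISTENCY

The instance for Theorem 3.2 has two groups of $k$ facilities. Early demands need the first group and late demands need the second. In between, there is a demand for every pair consisting of one facility from each group. Every mixture of the groups leaves some demands uncovered, so there is no good moment to cross from one group to the other.

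A barrier also exists for ordinary Euclidean $k$-means.

**Theorem 6.1 (Euclidean barrier).** *For every $\varepsilon>0$, all sufficiently large $k$, and every $\theta\in[0,1]$, there is a unit-weight insertion stream in a Euclidean space with the following property. Even with unrestricted centers, worst-case recourse at most $\theta k$ forces a $k$-means ratio greater than $1+(1-\theta^2)/4-\varepsilon$ at some prefix.*

Both lower bounds are proved in Appendix E.

## 7 CONCLUSION

In the metric facility model, limiting every update to $\theta k+O(1)$ new centers costs exactly the factor $\rho_z(\theta)$. Deletions, weights and ignorance of the future add no further loss. We have not determined the best polynomial-time ratio, or the exact threshold for continuous Euclidean $k$-means, which is at least $5/4$.

## A GRADUAL REPLACEMENT

*Proof of Theorem 4.1.* Let $M$ be the least power of two that is at least $3^{z+1}/\mu$, and put $\Phi=\max\{F_Q(U),F_Q(W)\}$. For a record $p$, fix nearest centers $u_p\in U$ and $v_p\in W$, at distances $a_p$ and $b_p$. Put $m_p=w_p(a_p+2b_p)^z$. Convexity gives
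$$(a+2b)^z\le3^{z-1}(a^z+2b^z),\tag{4}$$
so $m:=\sum_pm_p\le3^z\Phi$. The *load* of a center $c$ is the sum of $m_p$ over records with $c\in\{u_p,v_p\}$. The loads sum to at most $2m$.

**Groups.** For $v\in W\setminus U$, let $\sigma(v)$ be a nearest center of $U$. Let $\Pi$ consist of

- the centers in $U\cap W$,
- the centers of load greater than $m/\sqrt n$, and
- the centers $u\in U$ with $|\sigma^{-1}(u)|>M$.

Then $|\Pi\setminus(U\cap W)|\le2\sqrt n+n/M$. Each $u\in U\setminus\Pi$ forms a group with $\sigma^{-1}(u)\setminus\Pi$. Each remaining center of $W\setminus\Pi$ forms its own group. A group has at most $M+1$ centers and total load at most $(M+1)m/\sqrt n$.

Give the groups four-wise independent uniform labels in $\{1,\dots,M\}$. At stage $i\in\{0,\dots,M\}$, a group is *switched* if its label is at most $i$. Let $S_i$ contain $\Pi$, the $W$-centers of switched groups, and the $U$-centers of unswitched groups. For each $v\in W\setminus U$, the set $S_i$ contains $v$ or $\sigma(v)$.

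**Expected cost.** Fix $i$ and put $x=i/M$. We charge each record $w_p$ times the $z$th power of an upper bound on $d(p,S_i)$, chosen as follows.

- Suppose $u_p$ and $v_p$ lie in different groups. Use $b_p$ if the group of $v_p$ is switched, and $a_p$ if neither group is switched. Otherwise use $a_p+2b_p$, which bounds $d(p,\sigma(v_p))$.
- Suppose exactly one group meets $\{u_p,v_p\}$. Use $b_p$ if it is switched and $a_p$ if it is not.
- Suppose $u_p,v_p\in\Pi$. Use $\min\{a_p,b_p\}$.

In each case the expected charge is at most
$$w_p\big[xb_p^z+(1-x)^2a_p^z+x(1-x)(a_p+2b_p)^z\big].$$
By (4), the expected total is at most
$$\big[1+(3^z-1)x(1-x)\big]\Phi=\rho_z(|1-2x|)\,\Phi .$$

**Concentration.** The charge of $p$ lies in $[0,m_p]$. Two charges that involve no common group are independent. The variance of the total is therefore at most the sum of the squared group loads, which is at most $2(M+1)m^2/\sqrt n$. The numbers of $U$-centers and of $W$-centers in switched groups each have variance at most $(M+1)n$.

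Apply Chebyshev's inequality to these $3(M+1)$ variables. For a suitable $n_0=O_z(M^8)$, with positive probability every total charge is within $\Phi/M$ of its mean and every count is within $n/(4M)$ of its mean. If $\Phi=0$, all charges vanish. Polynomials of degree at most three over a binary field give a sample space of size $O(n^4)$, which we search for such labels.

**The path.** Follow
$$U,\ S_0,\ S_0\cup S_1,\ S_1,\ \dots,\ S_M,\ W,$$
changing one center at a time. Each element of $U\triangle W$ changes once. Every intermediate set contains $U$, $W$, or an adjacent stage $S_i$. It is also contained in some $S_{i-1}\cup S_i$, whose size is at most
$$|\Pi|+\frac iM|W\setminus\Pi|+\Big(1-\frac{i-1}M\Big)|U\setminus\Pi|+\frac n{2M}\le\max\{|U|,|W|\}+\frac{3n}M .$$
Here we used $n\ge16M^2$.

If $\theta\ge1/M$, let $i$ be least with $1-2i/M\le\theta-1/M$, and jump directly from $S_i$ to $S_{M-i}$. Since $n\le2k$, the jump adds at most $(\theta-1/M)k+n/(2M)\le\theta k$ centers. If $\theta<1/M$, make no jump.

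In both cases every visited stage has $|1-2x|\ge\theta-3/M$. The function $\rho_z$ is decreasing and $3^z/2$-Lipschitz. Every visited set therefore costs at most $(\rho_z(\theta)+3^{z+1}/M)\Phi$. ∎

## B DELETION CAPACITY AND THE CLOCK

*Proof of Lemma 5.1.* We may assume $|C|>k-q$. Since $\ell\le k$, this gives $|C|\ge2$. Call $c\in C$ *anchored* if both $d(c,U\cup A)$ and $d(c,V\cup A)$ are at most $\delta r_C(c)/8$. Otherwise call it *loose*.

Consider an anchored $c$ whose open ball of radius $r_C(c)/2$ avoids $A$. This ball contains $u\in U$ and $v\in V$, both within $\delta r_C(c)/8$ of $c$. If it contains no second member of either set, then $r_U(u),r_V(v)\ge r_C(c)/4$, so $(u,v)$ is separated. Otherwise it contains at least three elements of the disjoint union of $U$ and $V$.

These balls are disjoint, so their number $b$ satisfies $3b-(k-\ell)\le2k$. At most $|A|$ further centers are anchored. Thus at least $\ell/3-q-|A|\ge\ell/6$ centers are loose.

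Join each $c\in C$ to a nearest other center $a(c)$. Each component of this graph has at most one cycle, so the graph is three-colorable. Some color class contains at least $\ell/18\ge2q$ loose centers. For a record $p$ whose nearest center is a loose $c$,
$$d(p,a(c))\le d(p,c)+r_C(c)\le\frac{18}\delta\max\{d(p,C),d(p,U\cup A),d(p,V\cup A)\}.$$
Among the loose centers in this class, delete the $2q$ whose clusters are cheapest to reassign. Their neighbors $a(c)$ remain. The reassignment costs at most a $36q/\ell$ fraction of $(18/\delta)^z$ times the bracket in the statement. ∎

*Proof of Lemma 5.2.* For $\Theta\ge1$, let $f_\Theta(P)$ be the largest $j\in\{0,\dots,k-1\}$ with $E_P(k-j)\le\Theta L_P(j)$. This inequality holds at $j=0$, and by monotonicity it holds for all $j\le f_\Theta(P)$. If it holds for some $j\ge1$ and $P'$ differs from $P$ by one update, then (1) gives
$$E_{P'}(k-j+1)\le E_P(k-j)\le\Theta L_P(j)\le\Theta L_{P'}(j-1).$$
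Hence $f_\Theta$ changes by at most one per update.

For $0\le j<k/2$, put $D=P^{[j]}$ and say that $j$ *passes* if
$$F_D(\mathcal O(D,k-2j))\le3\alpha F_D(\mathcal O(D,k+j)).$$
If $j$ passes, then
$$E_P(k-j)\le E_D(k-2j)\le3\alpha^2\,\mathrm{OPT}_{k+j}(D)\le3\alpha^2L_P(j).$$
Conversely, (1) gives $L_P(2j)\le\mathrm{OPT}_{k+j}(D)$. So if $2j\le f_2(P)$, then
$$\mathrm{OPT}_{k-2j}(D)\le2L_P(2j)+B_P(j)\le3\,\mathrm{OPT}_{k+j}(D),$$
and $j$ passes. The largest passing value $\hat H(P)$ therefore lies between $\lfloor f_2(P)/2\rfloor$ and $f_{3\alpha^2}(P)$.

Set $H_0=\hat H(P_0)$, and let $H_t$ be the integer in $[H_{t-1}-1,H_{t-1}+1]$ closest to $\hat H(P_t)$. Both bounds on $\hat H$ change by at most one per update, so by induction they also bound $H_t$. The upper bound gives (2) and the lower bound gives (3). ∎

## C ROBUST CENTERS AND INHERITANCE

Let $\omega(T)=(\sum_{p\in T}w_p)^{1/z}$. Minkowski's inequality gives
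$$\|x\|_T-\|x'\|_T\le d(x,x')\,\omega(T)\le\|x\|_T+\|x'\|_T.\tag{5}$$
A multiplicative comparison between $\|x\|$ and $\|x'\|$ that holds on two disjoint datasets also holds on their union.

*Proof of Lemma 5.3.* **Locality.** Outside $\mathbb B(u,d(u,x)/\kappa)$ we have $d(p,u)\le d(p,x)/(1-\kappa)\le(1+\eta)d(p,x)$. It therefore suffices to check the definition for the smallest permitted $T$, which lies in $\mathbb B(u,R)$.

**Construction.** Put $\tau=\eta/2$, $R_i=4^{-i}R$ and $c_0=y$. Let $T_i=D\cap\mathbb B(c_i,R_i)$, and let $x_i\in\mathcal F$ minimize $\|\cdot\|_{T_i}$. Set $c_{i+1}=x_i$ if $d(x_i,c_i)\le\tau R_i$, and $c_{i+1}=c_i$ otherwise. The sequence is constant once $\tau R_i$ is below the least distance between facilities. Let $\hat y$ be its final value. Then
$$T_{i+1}\subseteq T_i,\qquad d(c_i,\hat y)\le\tfrac43\tau R_i,\qquad \|c_{i+1}\|_{T_i}\le\|c_i\|_{T_i}.$$

We claim that
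$$\|\hat y\|_T\le(1+\eta)\|c_i\|_T\quad\text{whenever }T_i\subseteq T\subseteq D.\tag{6}$$
This is trivial for large $i$, and we use downward induction. On $T\setminus T_i$, the comparison holds pointwise. On $T_i$, the induction hypothesis gives $\|\hat y\|_{T_i}\le(1+\eta)\|c_{i+1}\|_{T_i}\le(1+\eta)\|c_i\|_{T_i}$. This proves (6), and the case $i=0$ is the stated cost bound.

For strong robustness, let $0<b=d(\hat y,x)\le2\kappa R$, and let $T\subseteq D$ contain $D\cap\mathbb B(\hat y,b/(2\kappa))$. Choose $i$ with $4\kappa R_i\le b<16\kappa R_i$. Then $T_i\subseteq T$. For $p\in T\setminus T_i$ we have $d(p,\hat y)\ge R_i/2$, so
$$d(p,\hat y)\le d(p,x)/(1-32\kappa)\le(1+\eta)d(p,x).$$

It remains to compare on $T_i$. If $c_{i+1}=x_i$, then (6) gives $\|\hat y\|_{T_i}\le(1+\eta)\|x_i\|_{T_i}\le(1+\eta)\|x\|_{T_i}$. Otherwise $c_{i+1}=c_i$ and
$$d(x,x_i)\ge\tau R_i-\tau R_i/3-b\ge\tau R_i/2 .$$
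By (5) and the minimality of $x_i$, we get $\omega(T_i)\le4\|x\|_{T_i}/(\tau R_i)$. Hence
$$\|\hat y\|_{T_i}\le\|x\|_{T_i}+b\,\omega(T_i)\le(1+64\kappa/\tau)\|x\|_{T_i}=(1+\eta)\|x\|_{T_i}.$$

**Inheritance.** Let $R_1,R_2$ now be the radii in part 3. Take $x$ and $T$ as in the definition of $R_2$-robustness of $u$. Put $b=d(u,x)$ and $e=d(u,v)$. If $b\le\kappa R_1$, the hypothesis on $u$ applies.

Otherwise $e\le\eta b/4$. Then $d(v,x)\le b+e\le2\kappa R_2$, and $\mathbb B(v,d(v,x)/(2\kappa))\subseteq\mathbb B(u,b/\kappa)$. Strong robustness gives $\|v\|_T\le(1+\eta)\|x\|_T$. Two applications of (5) now give
$$\|u\|_T\le\|v\|_T+\frac e{b-e}\big(\|v\|_T+\|x\|_T\big)\le(1+2\eta)\|x\|_T .\qquad∎$$

## D TARGETS AND PROOF OF THE MAIN THEOREM

At checkpoint $s$, partition $D_s$ into the nearest-center clusters $T_y$ of $Y=Y_s$. Let $y^*\in W_s$ be the center obtained from $y$ in steps 2 and 3.

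**Lemma D.1 (Target invariant).** *The centers $y^*$ are distinct, and each is $r_{W_s}(y^*)/4$-robust for $D_s$. Both $F_{T_y}(\{\hat y\})$ and $F_{T_y}(\{y^*\})$ are at most $\lambda F_{T_y}(\{y\})$.*

*Proof.* Use induction on the checkpoints. Since $d(y,\hat y)\le\eta r_Y(y)/3$ for all $y$, step 2 changes each distance between centers by a factor in $[1-\eta,1+\eta]$. Consequently $d(y,y^*)\le\eta r_Y(y)/2$, and the same distortion bound holds between $Y$ and $W_s$. The centers are therefore distinct, and $r_{W_s}(y^*)/4\le r_Y(y)/3$.

The cluster $T_y$ contains $D_s\cap\mathbb B(y,r_Y(y)/3)$. Lemma 5.3(2) thus gives the cost bound for $\hat y$, and settles the case $y^*=\hat y$.

Suppose instead that $y^*=u$ comes from a clean pair. By induction and locality, $u$ is $r_U(u)/4$-robust for $D_s$. Separation gives $d(u,\hat y)\le(\eta\kappa/4)\cdot r_U(u)/4$. By inheritance, $u$ is $r_Y(y)/3$-robust.

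Finally, $d(u,\hat y)/\kappa\le\eta r_Y(y)/8$, so $\mathbb B(u,d(u,\hat y)/\kappa)\subseteq\mathbb B(y,r_Y(y)/3)$. Robustness gives
$$\|u\|_{T_y}\le(1+2\eta)\|\hat y\|_{T_y}\le(1+2\eta)^2\|y\|_{T_y}.\qquad∎$$

*Proof of Lemma 5.4.* Drop the subscript $s$. We first show that
$$\mathrm{OPT}_{k-100h}(D)\le(1+\eta)L_P(3h).\tag{7}$$
This is immediate for $h=0$. Otherwise let $C$ attain $E_P(k+3h)$ and let $S$ attain $E_P(k-H)$. Then $F_D(C)\le L_P(3h)$, and (2) gives $F_D(S)\le4\alpha^2L_P(3h)$.

The set $S$ has $|S|\le k-H$ separated pairs with itself. Apply Lemma 5.1 on $D$ with $U=V=S$, $A=\emptyset$, $\ell=H$ and $q=100h$. The added cost is at most $100\gamma\Lambda\cdot9\alpha^2L_P(3h)=\eta L_P(3h)$, which proves (7).

Step 1, Lemma D.1 and (7) give $F_D(W)\le\alpha'L_P(3h)$. Equivalently,
$$\bar F_D(W)\le\alpha'E_P(k+3h)+(\alpha'-1)B_P(3h).$$
Since $|P\setminus P_t|\le3h$, (1) gives
$$E_P(k+3h)\le E_{P_t}(k),\qquad F_D(\mathcal F)=B_P(3h)\le F_{P_t}(\mathcal F).\tag{8}$$
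Substituting these bounds proves the lemma. ∎

*Proof of Lemma 5.5.* Drop the subscript $s$, and use primes for the previous checkpoint. Put $G=H+1$, $G'=H'+1$, and $m=\max\{h',1\}$. Since $|G-G'|\le m\le\max\{\gamma G',1\}$,
$$G'/2\le G\le2G',\qquad m\le\min\{G,G'\}.$$
Let $U$ and $V$ have exactly $k-\ell$ separated pairs. Suppose, for a contradiction, that $\ell\ge680\Lambda\alpha G$. Since $k\ge\ell$, the second candidate in step 1 exists at both checkpoints. Put
$$\Psi=E_P(k-14G)+B_P(2G).$$

The second candidate serves its omitted records at their floors, and no solution serves them more cheaply. The choice of $Y'$ and (1) therefore imply
$$F_{D'^{[j']}}(Y')\le\alpha\,\mathrm{OPT}_{k'-j'}(D'^{[j']})\le\alpha\big[E_P(k'-j'-m)+B_P(j'-m)\big]\le\alpha\Psi .$$
The last step uses $k'-j'-m\ge k-7G'\ge k-14G$ and $j'-m\ge4G'\ge2G$. Likewise, $F_{D^{[j]}}(Y)\le\alpha\Psi$.

Let $Q=D^{[j]}\cap D'^{[j']}$. Then $Q\subseteq P^{[2G]}$ and $|P\setminus Q|\le6G+7G'\le20G$. Let $A$ contain the centers of $Y$ whose clusters meet $D\setminus D^{[j]}$, and the centers of $Y'$ whose clusters meet $D'\setminus D'^{[j']}$. Thus $|A|\le15G$. Serve these clusters by their centers in $A$, and apply Lemma D.1 to all other clusters. This gives
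$$F_Q(U\cup A)\le\lambda F_{D'^{[j']}}(Y')\le2\alpha\Psi,\qquad F_Q(V\cup A)\le\lambda F_{D^{[j]}}(Y)\le2\alpha\Psi .$$

Let $C$ attain $E_P(k+2G)$, so that $F_Q(C)\le\Psi$. Apply Lemma 5.1 with $q=34G$, and add $\pi(P\setminus Q)$ to the resulting set. This leaves at most $k-14G$ centers. By (1),
$$E_P(k-14G)\le E_P(k+2G)+\frac{34\Lambda G}{\ell}\cdot5\alpha\Psi\le E_P(k+2G)+\frac\Psi4 .$$
Rearranging gives $E_P(k-2G)\le E_P(k-14G)\le\frac43L_P(2G)$. This contradicts (3), so $\ell<680\Lambda\alpha G$.

The balls in step 3 are disjoint. Hence at most $|D\triangle D'|\le3h+3h'+m\le3G$ separated pairs fail to be clean. It follows that $|U\cap W|\ge k-\ell-3G$, and
$$|U\triangle W|\le2(\ell+3G)\le1400\Lambda\alpha G .$$
Finally, $G\le2(h+1)/\gamma$. ∎

*Proof of Theorems 3.1 and 3.4.* Call checkpoint $s$ *live* at time $t$ if
$$0\le t-s\le3h_s\quad\text{and}\quad h_s/2\le h_t\le2h_s .$$
For $h_s\ge2$, the first condition implies the second, because $|h_t-h_s|\le\lceil3\gamma h_s\rceil\le h_s/2$. For $h_s\le1$, the phase consists only of time $s$. Every checkpoint is therefore live throughout its own phase.

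In a long phase, Lemma 5.5 gives $h_s\ge J+3$. The previous checkpoint $s'$ has $h_{s'}\ge2$, since otherwise $s=s'+1$ and $h_s\le2$. Thus $s'$ is live at time $s$, and $h_s\le2h_{s'}$. Throughout the phase, $t-s'\le h_{s'}+h_s\le3h_{s'}$, so $s'$ remains live.

**The buffer.** If $s$ is live at $t$, then $P_t\setminus D_s\subseteq N_t$. Indeed, such a record either arrived during the last $3h_s\le6h_t$ updates, or had rank at most $3h_s$ at time $s$. In the second case its current rank is at most $6h_s\le12h_t$.

**Feasibility.** During the phase of $s$, we have $|N_t|\le24h_t\le48h_s$. In a short phase, $|Z_t|=k-100h_s$. In a long phase, $n=|U\triangle W_s|\le2K_1h_s$, so
$$|Z_t|\le k-50h_s+\mu n\le k-49h_s .$$
Hence $|C_t|\le k$. The block has at least $h_s/(2J)$ times, so all steps of the path are completed within it.

**Recourse.** Since $h_t\le h_{t-1}+1$, each of the two parts of the buffer gains at most $13$ records per update. The set $Z_t$ gains at most $K_2$ centers in a short phase. In a long phase it gains at most $\lceil4JK_1\rceil+\theta k$ centers per update. The total is at most $\theta k+JK$ for some $K=O(n_0+K_1)$.

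**Quality.** Let $Q=D_s$ in a short phase and $Q=D_s\cap D_{s'}$ in a long phase. Put $b=F_{P_t}(\mathcal F)-F_Q(\mathcal F)$, which is nonnegative by (8). Since $P_t\setminus Q\subseteq N_t$, (1) gives
$$F_{P_t}(C_t)\le F_Q(Z_t)+b .$$
Lemma 5.4 and $Q\subseteq D_s$ give $F_Q(W_s)+b\le\alpha'\,\mathrm{OPT}(P_t)$. In a long phase the same bound holds for $U$. Outside the chosen blocks, the ratio is therefore at most $\alpha'\le(1+\varepsilon)\alpha$. Inside a block, Theorem 4.1 and $b\ge0$ give
$$F_{P_t}(C_t)\le(1+\mu)\rho_z(\theta)\,\alpha'\,\mathrm{OPT}(P_t)\le(1+\varepsilon)\rho_z(\theta)\,\alpha\,\mathrm{OPT}(P_t).$$

**Computation.** The clock makes $O(k)$ oracle calls per update, and a target needs at most two more. Each robust center requires logarithmically many one-center minimizations over $\mathcal F$. The path is computed in polynomial time. This completes the proof of Theorem 3.1.

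**Timing.** For Theorem 3.4(1), place each block at the end of its phase. Blocks then occupy at most a $1/J$ fraction of every initial interval of times. For part 2, choose uniformly among $J$ disjoint blocks. The phases and targets do not depend on these choices, so a fixed time lies in a chosen block with probability at most $1/J$. ∎

## E THE LOWER BOUNDS

*Proof of Theorem 3.2.* Take facilities $u_1,\dots,u_k,v_1,\dots,v_k$ and three types of demand locations:

- $a_i$, adjacent to $u_i$;
- $c_{ij}$, adjacent to $u_i$ and $v_j$;
- $b_j$, adjacent to $v_j$.

A demand location is at distance $1$ from its adjacent facilities and at distance $3$ from the other facilities. All remaining distances between distinct points are $2$. This is a metric.

A *round* consists of $k^2$ records spread equally over the locations of one type. Insert $N$ rounds of type $a$, then $N^2$ rounds of type $c$, and then $N^3$ rounds of type $b$. Put $\beta=3^z-1$ and $q=(1-\theta^2)/4$, and choose $N>(3^z+2)\beta/\varepsilon$.

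Consider times $t\ge Nk^2$. Call a record *covered* if an adjacent facility is open. Before type $b$ begins, the $u_i$ cover every record. Afterwards, the $v_j$ cover all but a $1/N$ fraction. Thus $\mathrm{OPT}(P_t)\le t(1+\beta/N)$.

Let $f_t$ be the fraction of records left uncovered by $C_t$, so that $C_t$ costs $t(1+\beta f_t)$. Suppose the ratio never exceeds $1+\beta q-\varepsilon$. Then $f_t\le q-\varepsilon/\beta+3^z/N$, and so
$$f_t+2/N<q.\tag{9}$$

Let $x_t$ and $y_t$ be the fractions of the $u_i$ and of the $v_j$ that are open. Then $x_t+y_t\le1$. In a complete round of type $a$, $c$ or $b$, the uncovered fraction is, respectively,
$$1-x_t,\qquad(1-x_t)(1-y_t),\qquad1-y_t.\tag{10}$$
Each of these is at least $y_t(1-y_t)$. Complete rounds contain all but a $1/N$ fraction of the records. By (9), $y_t(1-y_t)<q$, which means
$$|y_t-\tfrac12|>\theta/2\quad\text{for all }t\ge Nk^2 .$$

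At $t=Nk^2$, we have $y_t\le1-x_t=f_t<1/4$. At the end of the stream, type $b$ accounts for all but a $2/N$ fraction of the records, so $1-y_t\le f_t+2/N<1/4$. Some update therefore takes $y_t$ from below $(1-\theta)/2$ to above $(1+\theta)/2$. That update opens more than $\theta k$ centers. ∎

*Proof of Theorem 6.1.* Use the same rounds, with $u_i$ and $v_j$ now orthonormal vectors. Place a record of type $c$ at $u_i+v_j$. Place a record of type $a$ at $u_i+g$, and a record of type $b$ at $v_j+g$, where $g$ is a new orthonormal vector for each record. The solutions $\{u_i\}$ and $\{v_j\}$ show that $\mathrm{OPT}(P_t)\le t(1+2/N)$.

For a basis vector $e$, put
$$\psi_t(e)=\max_{c\in C_t}\big(2\langle c,e\rangle-\|c\|^2\big)_+\in[0,1].$$
For one center $c$, the sum of these positive parts over all $e$ is at most $1$. Indeed, if $m$ terms are positive, their sum is at most $2\sqrt m\,\|c\|-m\|c\|^2\le1$. Let $x_t$ and $y_t$ be the averages of $\psi_t(u_i)$ and of $\psi_t(v_j)$. Then $x_t+y_t\le1$, and opening $r$ centers raises $y_t$ by at most $r/k$.

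A record at $e+e'$ costs $2$ minus the *gain* $2\langle c,e+e'\rangle-\|c\|^2$ of its best center $c$. The gain is at most $2$, and is positive only if $\|c\|<3$. Put $\zeta=k^{-1/5}$. A center with $\|c\|<3$ has at most $9/\zeta^2$ coordinates above $\zeta$.

Discard a record of type $c$ if some such center exceeds $\zeta$ in both of the record's coordinates. Discard a record of type $a$ or $b$ if some such center exceeds $\zeta$ in its coordinate $g$. At most $81k/\zeta^4$ records are discarded per round. The remaining records of types $a$, $c$ and $b$ have gain at most $2\zeta$ plus, respectively,
$$\psi_t(u_i),\qquad\max\{\psi_t(u_i),\psi_t(v_j)\}\le1-(1-\psi_t(u_i))(1-\psi_t(v_j)),\qquad\psi_t(v_j).$$
The average cost in a complete round is therefore at least $1$ plus the corresponding quantity in (10), minus $O(k^{-1/5})$.

Suppose the ratio never exceeds $1+q-\varepsilon$, and take $N$ and $k$ large in terms of $\varepsilon$. As in the preceding proof, $y_t(1-y_t)<q$ for all $t\ge Nk^2$, with $y_t<1/4$ at the first such time and $y_t>3/4$ at the last. Some update raises $y_t$ by more than $\theta$, and hence opens more than $\theta k$ centers. ∎
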